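# A SHORT PROOF OF STRONG CONVERGENCE FOR AN ACCELERATED REGULARIZATION METHOD FOR VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha, Hieu and Muu proved strong convergence of a regularized multi-step inertial proximal contraction method for a solvable inclusion in a Hilbert space, governed by the sum of a maximally monotone operator and a monotone Lipschitz operator. We give a short, self-contained proof of their theorem. It shows that the iterates eventually enter, and remain in, every ball centered at the selected solution. It uses no regularization path, no preliminary bound on the iterates, and no auxiliary lemma on real sequences. Under the original stepsize conditions, the regularization parameters need only vanish and be nonsummable, and either one of the two original conditions on the inertial terms suffices.

**Keywords.** Multi-step inertial method; Proximal contraction method; Regularization; Strong convergence; Variational inclusion.

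**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15.

## 1. INTRODUCTION

This paper concerns the variational inclusion (VI)

$$\text{Find } u^*\in\mathscr H \text{ such that } 0\in\mathscr Au^*+fu^*, \tag{1.1}$$

where $\mathscr H$ is a real Hilbert space, $\mathscr A:\mathscr H\to2^{\mathscr H}$ is maximally monotone, and $f:\mathscr H\to\mathscr H$ is monotone and Lipschitz continuous. Its solution set $\Omega$ is assumed to be nonempty. A typical example is the minimization of a sum $\Gamma+\Theta$ of convex functions with $\Theta$ smooth, for which $\mathscr A=\partial\Gamma$ and $f=\nabla\Theta$.

In 2018, Zhang and Wang [1] proved weak convergence of a proximal contraction method for (1.1), whose prediction step is

$$v_n=J^{\mathscr A}_{\lambda_n}(u_n-\lambda_nfu_n),\qquad J_\lambda^{\mathscr A}=(I+\lambda\mathscr A)^{-1}.$$

In 2021, Hieu, Anh and Ha [2] obtained strong convergence by changing this step to

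$$v_n=J^{\mathscr A}_{\lambda_n}\big(u_n-\lambda_n(fu_n+\alpha_n\mathscr Fu_n)\big),$$

where $\mathscr F$ is strongly monotone and Lipschitz continuous and $\alpha_n\to0$. In 2024, Ha, Hieu and Muu [3] added multi-step inertia. Their main result, [3, Theorem 4.1], gives strong convergence to the point $u^\dagger\in\Omega$ that solves the variational inequality for $\mathscr F$ on $\Omega$.

The proof in [3], the only one of that theorem known to us, follows the zeros $u_{\alpha_n}$ of $\mathscr A+f+\alpha_n\mathscr F$. It needs the existence, boundedness, variation estimate and convergence of this path, as well as Xu's lemma [4]. To keep up with the moving target, it assumes $(\alpha_n-\alpha_{n+1})/\alpha_n^2\to0$.

For hybrid steepest descent and viscosity methods, it is well known that one can compare the iterates directly with the limit and avoid such a condition; see [5, 6, 7, 8]. A common route first proves boundedness, then derives two recursive estimates, and finally combines Xu's lemma with Maingé's two-case argument [6] or applies the lemma of Saejung and Yotkaew [7]. An instance for a forward-backward-forward method is [9, Section 3.2].

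Our purpose is to prove [3, Theorem 4.1] by an argument that is simpler than both routes. From a single estimate we deduce that, for every $\varepsilon>0$, there is $\delta>0$ such that

$$\|u_{n+1}-u^\dagger\|\le\max\{\varepsilon,\ \|u_n-u^\dagger\|-\delta\alpha_n\}\quad\text{for all large } n. \tag{1.2}$$

Convergence is then immediate from $\sum\alpha_n=\infty$. The assumptions are those of [3], with the condition on $\alpha_n-\alpha_{n+1}$ and the summability of the inertial terms removed.

Several ingredients come from earlier work. Our estimate is the proximal contraction computation of [1, 2, 3], carried out at $u^\dagger$ instead of $u_{\alpha_n}$. The idea of examining only the indices at which the distance fails to decrease comes from [6, 7]. Descent outside a small ball is a classical device for methods with diminishing steps; compare [5, 8]. Our contribution is to combine these ideas so that, if (1.2) failed infinitely often, the one estimate would give boundedness, vanishing residuals and a contradiction along those indices.

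Section 2 collects the assumptions and one standard fact, with proof. Section 3 recalls the algorithm and proves the theorem. Section 4 records the consequences for two optimization problems.

## 2. PRELIMINARIES

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. An operator $\mathscr B:\mathscr H\to2^{\mathscr H}$ is *monotone* if $\langle b-b',y-y'\rangle\ge0$ whenever $b\in\mathscr By$ and $b'\in\mathscr By'$. It is *maximally monotone* if, in addition, it has no proper monotone extension. The resolvent $J_\lambda^{\mathscr A}$ of a maximally monotone operator is single-valued, everywhere defined and nonexpansive for each $\lambda>0$ (Minty's theorem; see [10]).

The following assumptions are in force throughout:

(A1) $\mathscr A$ is maximally monotone;

(A2) $f$ is monotone and $L$-Lipschitz continuous;

(A3) $\Omega=\mathscr B^{-1}(0)$ is nonempty, where $\mathscr B:=\mathscr A+f$;

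(A4) $\mathscr F:\mathscr H\to\mathscr H$ is $k$-Lipschitz continuous and $\gamma$-strongly monotone, that is, $\langle\mathscr Fx-\mathscr Fy,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y$, with $\gamma>0$.

The next lemma is classical and is usually deduced from the maximal monotonicity of $\mathscr B$. We include a direct proof.

**Lemma 2.1.** *The set $\Omega$ is closed and convex. If $b_j\in\mathscr By_j$, $b_j\to0$ and $y_j\rightharpoonup x$, then $x\in\Omega$.*

*Proof.* We claim that $x\in\Omega$ if and only if

$$\langle b,y-x\rangle\ge0\quad\text{whenever } b\in\mathscr By. \tag{2.1}$$

Necessity follows from the monotonicity of $\mathscr B$. Conversely, assume (2.1) and take $\lambda>0$ with $\lambda L<1$. The contraction $y\mapsto J_\lambda^{\mathscr A}(x-\lambda fy)$ has a fixed point $y$, and this point satisfies $(x-y)/\lambda\in\mathscr By$. By (2.1), $-\|x-y\|^2\ge0$. Hence $y=x$ and $0\in\mathscr Bx$.

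Condition (2.1) defines a closed convex set of points $x$. For the last assertion, pass to the limit in $\langle b-b_j,y-y_j\rangle\ge0$ to obtain (2.1). □

By (A4), the map $P_\Omega(I-\gamma k^{-2}\mathscr F)$ is a contraction, where $P_\Omega$ is the metric projection. Its fixed point is the unique solution of the variational inequality

$$\text{Find } u^\dagger\in\Omega\text{ such that }\langle\mathscr Fu^\dagger,u^*-u^\dagger\rangle\ge0,\quad\forall u^*\in\Omega. \tag{2.2}$$

## 3. REGULARIZATION MULTI-STEP INERTIAL PROXIMAL METHOD

The method of [3] uses an integer $N\ge1$ and positive sequences $\{\alpha_n\}$ and $\{\mu_{i,n}\}$, $1\le i\le N$. We list the conditions imposed there, splitting (C4) into its two parts:

(C1) $\alpha_n\to0$;

(C2) $\sum_n\alpha_n=\infty$;

(C3) $(\alpha_n-\alpha_{n+1})\alpha_n^{-2}\to0$;

(C4a) $\mu_{i,n}/\alpha_n\to0$ for each $i$;

(C4b) $\sum_n\mu_{i,n}<\infty$ for each $i$.

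---

**Algorithm 1** (Ha, Hieu and Muu [3])

**Initialization:** Fix $u_0,u_1\in\mathscr H$, $r\in(0,2)$, $\theta_0>0$ and $\sigma>0$.

**Iterative steps:** For $n\ge1$, with a stepsize $\lambda_n>0$, set

$$\begin{cases}
w_n=u_n+\sum_{i=1}^{\min\{n,N\}}\theta_{i,n}(u_{n-i+1}-u_{n-i}),\\[2pt]
v_n=J^{\mathscr A}_{\lambda_n}\big(w_n-\lambda_n(fw_n+\alpha_n\mathscr Fw_n)\big),\\[2pt]
u_{n+1}=w_n+r\sigma_nq_n.
\end{cases}$$

Here $\theta_{i,n}=\mu_{i,n}/\|u_{n-i+1}-u_{n-i}\|$ if the denominator is nonzero, and $\theta_{i,n}=\theta_0$ otherwise. Moreover,

$$q_n=v_n-w_n-\lambda_n(fv_n-fw_n),\qquad D_n=\langle v_n-w_n,q_n\rangle,\qquad\sigma_n=\min\Big\{\sigma,\frac{D_n}{\|q_n\|^2}\Big\},$$

with $\sigma_n=\sigma$ when $q_n=0$.

---

Following [2, 3], the stepsizes satisfy *condition PSC* if there are positive constants $c_1,c_2,\underline\lambda,\bar\lambda$ such that, for all large $n$,

$$D_n\ge c_1\|v_n-w_n\|^2,\qquad\sigma_n\ge c_2,\qquad\underline\lambda\le\lambda_n\le\bar\lambda. \tag{3.1}$$

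For example, this holds if $\{\lambda_n\}\subset[\underline\lambda,\bar\lambda]\subset(0,1/L)$, with $c_1=1-\bar\lambda L$ and $c_2=\min\{\sigma,c_1/4\}$.

**Theorem 3.1.** *Under* (A1)–(A4), (C1), (C2), (C4a) *and condition PSC, the sequence $\{u_n\}$ of Algorithm 1 converges strongly to the unique solution $u^\dagger\in\Omega$ of* (2.2).

*Proof.* We consider only indices for which (3.1) holds. Put $p=u^\dagger$ and

$$d_n=\|u_n-p\|,\qquad a_n=\|w_n-p\|,\qquad s_n=\|v_n-w_n\|,\qquad t_n=r\sigma_n\lambda_n\alpha_n.$$

The ratio $t_n/\alpha_n$ lies between two positive constants, so $t_n\to0$ and $\sum t_n=\infty$. Also $\|q_n\|\le(1+\bar\lambda L)s_n$.

**Step 1. The basic estimate.** The definition of $v_n$ says that

$$b_n:=-\lambda_n^{-1}q_n-\alpha_n\mathscr Fw_n\in\mathscr Bv_n.$$

Since $0\in\mathscr Bp$, monotonicity gives $\langle b_n,v_n-p\rangle\ge0$. Therefore

$$\langle q_n,w_n-p\rangle=-D_n+\langle q_n,v_n-p\rangle\le-D_n-\lambda_n\alpha_n\langle\mathscr Fw_n,v_n-p\rangle.$$

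Expand $d_{n+1}^2=\|w_n-p+r\sigma_nq_n\|^2$ and use $\sigma_n\|q_n\|^2\le D_n$ to get

$$d_{n+1}^2\le a_n^2-r(2-r)\sigma_nD_n-2t_n\langle\mathscr Fw_n,v_n-p\rangle.$$

By (3.1), $r(2-r)\sigma_nD_n\ge2cs_n^2$, where $c:=r(2-r)c_1c_2/2>0$. By (A4),

$$\langle\mathscr Fw_n-\mathscr Fp,v_n-p\rangle\ge\gamma a_n^2-ka_ns_n\ge\frac\gamma2a_n^2-\frac{k^2}{2\gamma}s_n^2.$$

For all large $n$ we have $t_nk^2/\gamma\le c$, and hence

$$\gamma a_n^2+\frac c{t_n}s_n^2\le\frac{a_n^2-d_{n+1}^2}{t_n}+2\langle\mathscr Fp,p-v_n\rangle. \tag{3.2}$$

**Step 2. Descent outside a ball.** Fix $\varepsilon>0$. We claim that

$$d_{n+1}\le\max\{3\varepsilon,\ a_n-\gamma\varepsilon t_n\}\quad\text{for all large } n. \tag{3.3}$$

Suppose that the inequality fails on an infinite set of indices. In the rest of this step, $n$ is large and belongs to that set. Then $a_n^2-d_{n+1}^2\le2a_n(a_n-d_{n+1})\le2\gamma\varepsilon t_na_n$, so (3.2) yields

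$$\gamma a_n^2+\frac c{t_n}s_n^2\le2\gamma\varepsilon a_n+2\langle\mathscr Fp,p-v_n\rangle. \tag{3.4}$$

The right side is at most $2(\gamma\varepsilon+\|\mathscr Fp\|)(a_n+s_n)$. Once $c/t_n\ge\gamma$, the left side is at least $\frac\gamma2(a_n+s_n)^2$. Thus $a_n+s_n$ is bounded, and (3.4) then gives $s_n^2=O(t_n)$. It follows that $w_n$, $v_n$ and $\mathscr Fw_n$ are bounded, that $q_n\to0$, and that $b_n\to0$.

Pass to a subsequence along which $v_n\rightharpoonup\bar v$. Lemma 2.1 gives $\bar v\in\Omega$, so (2.2) gives

$$\lim\langle\mathscr Fp,p-v_n\rangle=\langle\mathscr Fp,p-\bar v\rangle\le0.$$

By (3.4), $\limsup a_n(a_n-2\varepsilon)\le0$, whence $\limsup a_n\le2\varepsilon$. This contradicts $3\varepsilon<d_{n+1}\le a_n+r\sigma\|q_n\|$ and proves (3.3).

**Step 3. Conclusion.** The choice of $\theta_{i,n}$ gives $a_n\le d_n+m_n$, where $m_n:=\sum_{i=1}^N\mu_{i,n}$, and (C4a) gives $m_n=o(t_n)$. So (3.3) implies

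$$d_{n+1}\le\max\{3\varepsilon,\ d_n-\tfrac12\gamma\varepsilon t_n\}\quad\text{for all large } n.$$

Since $\sum t_n=\infty$ and $d_n\ge0$, there are arbitrarily large $n$ with $d_n\le3\varepsilon$. For large $n$, the same inequality shows that $d_n\le3\varepsilon$ implies $d_{n+1}\le3\varepsilon$. Hence $\limsup d_n\le3\varepsilon$. As $\varepsilon>0$ was arbitrary, $u_n\to u^\dagger$. □

**Remark 3.1.** Theorem 4.1 of [3] is the special case of Theorem 3.1 in which (C3) and (C4b) are also assumed. The choices $\alpha_n=1/n$ and $\alpha_n=(2+(-1)^n)/\sqrt n$ violate (C3). Both are covered by Theorem 3.1, for instance with $\mu_{i,n}=n^{-2}$.

**Remark 3.2.** Theorem 3.1 also holds with (C4b) in place of (C4a). Steps 1 and 2 use neither condition. Under (C4b), the tails $R_n=\sum_{j\ge n}m_j$ tend to zero. By (3.3) and $a_n\le d_n+m_n$, the numbers $e_n=d_n+R_n$ satisfy

$$e_{n+1}\le\max\{4\varepsilon,\ e_n-\gamma\varepsilon t_n\}\quad\text{for all large } n.$$

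The argument of Step 3 then gives $e_n\to0$.

## 4. APPLICATIONS

In this section we assume (C1), (C2), condition PSC, and at least one of (C4a) and (C4b). Both corollaries follow from Theorem 3.1 and Remark 3.2.

**4.1. Optimization problem.** Let $\Gamma:\mathscr H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $\Theta:\mathscr H\to\mathbb R$ be convex and differentiable with Lipschitz continuous gradient. Then $\partial\Gamma$ is maximally monotone, $J_\lambda^{\partial\Gamma}=\operatorname{prox}_{\lambda\Gamma}$, and the zeros of $\partial\Gamma+\nabla\Theta$ are the minimizers of $\Gamma+\Theta$; see [10].

**Corollary 4.1.** *Suppose that $\Omega=\arg\min(\Gamma+\Theta)$ is nonempty and that* (A4) *holds. Then Algorithm 1 with $\mathscr A=\partial\Gamma$ and $f=\nabla\Theta$ converges strongly to the minimizer of $\Gamma+\Theta$ that solves* (2.2).

**4.2. Bilevel optimization problem.** Let $\mathscr C\subset\mathscr H$ be nonempty, closed and convex. Let $g,h:\mathscr H\to\mathbb R$ be differentiable with Lipschitz continuous gradients, where $g$ is convex on $\mathscr H$ and $h$ is strongly convex. Take $\Gamma$ to be the indicator function of $\mathscr C$, $\Theta=g$ and $\mathscr F=\nabla h$. The resolvent is then $P_{\mathscr C}$, and (2.2) is the optimality condition for minimizing $h$ over $S=\arg\min_{\mathscr C}g$.

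**Corollary 4.2.** *If $S$ is nonempty, then Algorithm 1 with these data converges strongly to the unique minimizer of $h$ over $S$.*

## REFERENCES

[1] C. Zhang, Y. Wang, Proximal algorithm for solving monotone variational inclusion, Optimization 67 (2018), 1197-1209.

[2] D.V. Hieu, P.K. Anh, N.H. Ha, Regularization proximal method for monotone variational inclusions, Netw. Spat. Econ. 21 (2021), 905-932.

[3] N.H. Ha, D.V. Hieu, L.D. Muu, An accelerated regularization method for variational inclusions, J. Appl. Numer. Optim. 6 (2024), 97-113.

[4] H.K. Xu, Another control condition in an iterative method for nonexpansive mappings, Bull. Austral. Math. Soc. 65 (2002), 109-113.

[5] I. Yamada, N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, Numer. Funct. Anal. Optim. 25 (2004), 619-655.

[6] P.E. Maingé, A hybrid extragradient-viscosity method for monotone operators and fixed point problems, SIAM J. Control Optim. 47 (2008), 1499-1515.

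[7] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742-750.

[8] A. Cegielski, R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, Numer. Funct. Anal. Optim. 34 (2013), 255-283.

[9] B. Duvocelle, D. Meier, M. Staudigl, P.T. Vuong, Strong convergence of forward-backward-forward methods for pseudo-monotone variational inequalities with applications to dynamic user equilibrium in traffic networks, arXiv:1908.07211 (2019).

[10] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.
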